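# Schmidt eigenvalues of real random pure states: the exact density from Lagrange interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Vivo's formula for the density of Schmidt eigenvalues of a real ($\beta=1$) random pure state, for subsystem dimensions $N\le M$ with $N$ even. At $N=2$ the formula is read as a limit. Starting from the joint law of the eigenvalues, the proof uses Lagrange interpolation, one integration by parts and Euler's beta integral. It needs no Pfaffians, skew-orthogonal polynomials or Laplace inversion, and it does not assume the Wishart one-point function. The same calculation gives the annealed Rényi entropy for even $N$ and, with one extra term, the density for odd $N\ge3$.

## 1. Introduction

The entanglement of a bipartite pure state is determined by the spectrum of its reduced density matrix. When the system is invariant under time reversal, a standard model of a typical state is a uniformly distributed unit vector of $\mathbb R^N\otimes\mathbb R^M$, with $2\le N\le M$. Its reduced density matrix is $\mathcal X\mathcal X^T/\mathrm{Tr}\,\mathcal X\mathcal X^T$, where $\mathcal X$ is an $N\times M$ matrix of independent standard real Gaussians. Throughout, we write

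$$\nu=M-N,\qquad a=\frac{\nu-1}{2},\qquad D=\frac{NM}{2},$$

and $\Delta$ denotes the Vandermonde product. The eigenvalues $\lambda_i\ge 0$ of the reduced density matrix, called Schmidt eigenvalues, have the joint density [1]

$$\mathcal P(\lambda_1,\dots,\lambda_N)=C\,\delta\Big(\sum_i\lambda_i-1\Big)\,|\Delta(\lambda_1,\dots,\lambda_N)|\prod_i\lambda_i^{a}.\tag{1}$$

We want the density $\varrho_{N,M}$ of $\lambda_1$ and its moments $\mathcal J(q)=\langle\lambda_1^q\rangle$. Like earlier authors, we pass through the Wishart–Laguerre law on $(0,\infty)^N$,

$$\mathcal P^{W}(x_1,\dots,x_N)=\frac1K\,|\Delta(x_1,\dots,x_N)|\prod_i w(x_i),\qquad w(x)=x^ae^{-x/2},\tag{2}$$

whose averages are written $\langle\cdot\rangle_W$. The normalizing constants $C$ and $K$ will not have to be evaluated.

The closest earlier work is the following.

- Vivo [2] found $\varrho_{N,M}$ and $\mathcal J(q)$ for even $N$. He quotes the one-point function of (2) and inverts a Laplace transform in the trace.
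- Kumar and Pandey [3] applied the same transform to another known expression for that one-point function. They cover all $N$ and $\beta=1,2,4$.
- Most of the difficulty lies in the quoted one-point function. The shortest derivation we know first writes the generating functional of (2) as a Pfaffian, by de Bruijn's formula. It then expresses the density through the inverse of a skew-symmetric moment matrix [4]. Finally it finds this inverse by operator methods [5] or by constructing skew-orthogonal polynomials [6].

Here these three stages are replaced by a direct argument. The one-point function of (2) is an integral of $\prod_k|x-x_k|$. We replace each factor by $(x-x_k)\,\mathrm{sgn}(y-x_k)$. The resulting kernel reproduces polynomials, by Lagrange interpolation. Its $y$-derivative is $w(y)$ times an antisymmetric polynomial, and an integration by parts displays the coefficients of that polynomial. No matrix has to be inverted.

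Several ingredients have precedents. Identity (5) below is the Laguerre case of the operator identity used by Adler, Forrester, Nagao and van Moerbeke [6]. Correlation kernels are related to ratios of characteristic polynomials in [7], and Lagrange interpolation is applied to such averages at $\beta=2$ in [8]. Tribe and Zaboronski [9] differentiate signs of characteristic polynomials in the real Ginibre ensemble. The average (9) was evaluated with Grassmann integrals by Akemann, Phillips and Sommers [10]. Separating off the trace is a standard device, used by Page [11]. Our contribution is the observation that interpolation and antisymmetry suffice to determine the density, and the short proof that results.

Section 2 proves Vivo's formula, which is equation (17). Section 3 treats the moments and the Rényi entropy. Section 4, which is not needed for the main result, covers odd $N$. Section 5 concludes.

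## 2. The density of Schmidt eigenvalues for even $N$

We use the Laguerre polynomials

$$L_j(x)=\frac{(j+\nu)!}{j!}\sum_{m=0}^j\frac{(-j)_m}{m!\,(m+\nu)!}\,x^m,\qquad L_{-1}=0,\tag{3}$$

where $(\cdot)_m$ is the rising factorial. They satisfy [12, §5.1]

$$\int_0^\infty L_i(y)L_j(y)\,y^\nu e^{-y}\,dy=\frac{(j+\nu)!}{j!}\,\delta_{ij},\tag{4}$$

$$xL_j'=jL_j-(j+\nu)L_{j-1},\qquad (2j+\nu+1-x)L_j=(j+1)L_{j+1}+(j+\nu)L_{j-1}.$$

Since $(2xwL_j)'=w\,[2xL_j'+(\nu+1-x)L_j]$, the last two relations give

$$(2xwL_j)'=wf_j,\qquad f_j:=(j+1)L_{j+1}-(j+\nu)L_{j-1}.\tag{5}$$

**Interpolation.** For $0\le y\le\infty$ define

$$R(x,y)=\frac NK\int_{(0,\infty)^{N-1}}|\Delta(x_2,\dots,x_N)|\prod_{k=2}^N(x-x_k)\,\mathrm{sgn}(y-x_k)\,w(x_k)\,dx_k.\tag{6}$$

The integral converges absolutely and is bounded in $y$. The density of $x_1$ under (2) is $\varrho^W(x)=w(x)R(x,x)/N$.

Let $f$ be a polynomial of degree at most $N-1$. Multiply (6) by $f(y)w(y)$, call the variable $y=x_1$, and use $\mathrm{sgn}(x_1-x_k)=|x_1-x_k|/(x_1-x_k)$. By the symmetry of (2),

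$$\int_0^\infty R(x,y)f(y)w(y)\,dy=\Big\langle\sum_{i=1}^Nf(x_i)\prod_{k\ne i}\frac{x-x_k}{x_i-x_k}\Big\rangle_W=f(x).\tag{7}$$

The last equality holds before averaging: it is Lagrange's interpolation formula with nodes $x_1,\dots,x_N$.

**The jumps of the sign.** For distinct $x_2,\dots,x_N$, the product of signs in (6) is a step function of $y$. Its jump at $y=x_2$ is $2\prod_{k\ge3}\mathrm{sgn}(x_2-x_k)$. These signs remove the absolute values from the factors $|x_2-x_k|$ of $|\Delta|$. After integration, the jumps at the $N-1$ points contribute equally. Adding up the jumps in $(0,y)$ therefore gives

$$R(x,y)=R(x,0)+\frac12\int_0^yS(x,t)\,w(t)\,dt,\tag{8}$$

where

$$S(x,t)=\frac{4N(N-1)}K\,(x-t)\int_{(0,\infty)^{N-2}}|\Delta(x_3,\dots,x_N)|\prod_{k=3}^N(x-x_k)(t-x_k)\,w(x_k)\,dx_k.\tag{9}$$

For $N=2$ the empty integral is $1$. All we need from (9) is that $S$ is an *antisymmetric polynomial of degree at most $N-1$ in each variable*.

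**Integration by parts.** Take $f=f_j$ in (7), with $0\le j\le N-2$, and integrate by parts using (5) and (8). There are no boundary terms, because $R$ is bounded in $y$ and $yw(y)L_j(y)$ vanishes at $0$ and $\infty$. As $yw(y)^2=y^\nu e^{-y}$, we get

$$\int_0^\infty S(x,y)L_j(y)\,y^\nu e^{-y}\,dy=(j+\nu)L_{j-1}(x)-(j+1)L_{j+1}(x).\tag{10}$$

Expand $S(x,y)=\sum_{i,j=0}^{N-1}s_{ij}L_i(x)L_j(y)$. By (4) and (10), the only nonzero coefficients with $i>j$ are $s_{j+1,j}=-(j+1)!/(j+\nu)!$. Antisymmetry gives all the others, so

$$S(x,y)=\sum_{j=0}^{N-2}\frac{(j+1)!}{(j+\nu)!}\,\big[L_j(x)L_{j+1}(y)-L_{j+1}(x)L_j(y)\big].\tag{11}$$

Now let $N$ be even. Then (6) contains an odd number of signs, so $R(x,\infty)=-R(x,0)$. By (8), this means $R(x,0)=-\frac14\int_0^\infty S(x,t)w(t)\,dt$. Hence

$$\varrho^W(x)=\frac{w(x)}{4N}\int_0^\infty\mathrm{sgn}(x-y)\,S(x,y)\,w(y)\,dy.\tag{12}$$

This proves the formula that is quoted in [2].

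**Fixing the trace.** Put $x_i=T\lambda_i$ with $T=\sum_ix_i$. By homogeneity, (2) becomes the product of (1) and a density proportional to $T^{D-1}e^{-T/2}$. Thus, for real $q\ge0$,

$$\mathcal J(q)=\frac{\Gamma(D)}{\Gamma(D+q)}\int_0^\infty(x/2)^q\,\varrho^W(x)\,dx.\tag{13}$$

Insert (12) and substitute $x=2u$, $y=2uz$. By (3) and (11),

$$S(2u,2uz)=\sum_{j,m,\ell}d^{(j)}_{\ell m}\,u^{m+\ell}(z^\ell-z^m),\qquad d^{(j)}_{\ell m}=\frac{(j+\nu+1)!\;2^{m+\ell}\,(-j)_m\,(-j-1)_\ell}{j!\,m!\,\ell!\,(m+\nu)!\,(\ell+\nu)!},\tag{14}$$

where the sum runs over $0\le j\le N-2$, $0\le m\le j$ and $0\le\ell\le j+1$. Set

$$p=\nu+m+\ell+1,\qquad \mathcal N=2^{\nu-1}\Gamma(D)/N.$$

The integral over $u$ is $\int_0^\infty u^{p+q-1}e^{-u(1+z)}du$, and so

$$\mathcal J(q)=\mathcal N\sum_{j,m,\ell}d^{(j)}_{\ell m}\,\frac{\Gamma(p+q)}{\Gamma(D+q)}\int_0^\infty\mathrm{sgn}(1-z)\,\frac{z^a(z^\ell-z^m)}{(1+z)^{p+q}}\,dz.\tag{15}$$

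Each term converges absolutely, since $a>-1$ and $p=2a+2+m+\ell$.

For $N>2$ we have $D-p\ge(N-2)(M-2)/2>0$. Euler's beta integral then gives

$$\frac{\Gamma(p+q)}{\Gamma(D+q)\,(1+z)^{p+q}}=\frac1{\Gamma(D-p)}\int_0^{1/(1+z)}x^{q}\,x^{p-1}\big(1-x(1+z)\big)^{D-p-1}dx.\tag{16}$$

Insert (16) in (15) and exchange the integrals. This exhibits $\mathcal J(q)$ as the $q$-th moment of an integrable function on $[0,1]$ that does not depend on $q$. By Weierstrass' approximation theorem, such a function is determined almost everywhere by its integer moments. We conclude that **for all even $N\ge4$ and all $M\ge N$, the density of Schmidt eigenvalues on $0<x<1$ is**

$$\boxed{\;\varrho_{N,M}(x)=\mathcal N\sum_{j=0}^{N-2}\sum_{m=0}^{j}\sum_{\ell=0}^{j+1}\frac{d^{(j)}_{\ell m}\,x^{p-1}}{\Gamma(D-p)}\Big[\Xi(a+\ell,D-p-1;x)-\Xi(a+m,D-p-1;x)\Big]\;}\tag{17}$$

where

$$\begin{aligned}\Xi(c,b;x)&=\int_0^{(1-x)/x}\mathrm{sgn}(1-z)\,z^c\big(1-x(1+z)\big)^b\,dz\\&=\frac{(1-x)^{1+c+b}}{x^{1+c}}\Big[2\,\mathrm B\big(\min\{1,\tfrac x{1-x}\},c+1,b+1\big)-\mathrm B(c+1,b+1)\Big].\end{aligned}\tag{18}$$

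Here $\mathrm B(\cdot,\cdot)$ and $\mathrm B(\cdot,\cdot,\cdot)$ are the complete and incomplete beta functions. The second line follows from the substitution $z=t(1-x)/x$.

Equation (17) is the main formula of [2], term by term. In the notation used there, $-\kappa-m-\ell=D-p$ and $\mathbf c^{(j)}_{\ell m}=d^{(j)}_{\ell m}/\Gamma(D-p)$. Also $\mathcal N_{N,M}=\mathcal N$, since the factorization preceding (13) gives $CK=2^D\Gamma(D)$.

**The case $N=2$.** Here the density can be read directly from (1):

$$\varrho_{2,M}(x)=2^{\nu-1}(\nu+1)\,[x(1-x)]^a\,|1-2x|.\tag{19}$$

In (17), the only contributing term has $j=m=0$, $\ell=1$ and $D-p=0$, so it has to be read as a limit. For $x\neq\frac12$, equation (18) gives

$$\lim_{b\downarrow-1}\frac{\Xi(c,b;x)}{\Gamma(b+1)}=\mathrm{sgn}(2x-1)\,\frac{(1-x)^c}{x^{1+c}}.$$

With $\mathcal Nd^{(0)}_{10}=-2^{\nu-1}(\nu+1)$, formula (17) then reduces to (19). This completes the proof for every even $N$.

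## 3. Moments and the Rényi entropy

The moments were found on the way to the density. Substituting $z\to1/z$ in the part $z>1$ of (15) gives, for every even $N$ with $2\le N\le M$ and every real $q\ge0$,

$$\mathcal J(q)=\mathcal N\sum_{j,m,\ell}d^{(j)}_{\ell m}\,\frac{\Gamma(p+q)}{\Gamma(D+q)}\int_0^1\frac{z^a(z^\ell-z^m)(1+z^q)}{(1+z)^{p+q}}\,dz.\tag{20}$$

For example, $N=2$ and $M=3$ give $\langle\lambda_1^2+\lambda_2^2\rangle=4\int_0^1(1-z)(1+z^2)(1+z)^{-5}dz=\frac34$.

For $N\ge4$, the longer expression in [2] is recovered by integrating (17) term by term. For $r\in\{\ell,m\}$ put $A=a+r+1$, $s=q+p-A$ and $\gamma=D-p$. Use (18), and substitute $z=x/(1-x)$ on $x<\frac12$. The result is $\mathcal J(q)=\mathcal N\sum\mathbf c^{(j)}_{\ell m}(\theta_\ell-\theta_m)$, with

$$\theta_r=\mathrm B(A,\gamma)\Big[\mathrm B(s,A+\gamma)-2\int_0^1\frac{z^{s-1}\,dz}{(1+z)^{q+D}}\Big]+2\int_0^1\frac{z^{s-1}\,\mathrm B(z,A,\gamma)}{(1+z)^{q+D}}\,dz.$$

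The first integral equals $s^{-1}\,{}_2F_1(s,q+D;s+1;-1)$. In the second, the arXiv text of [2] prints the exponent of $1+z$ as $A+\gamma-1$; it should be $-(q+D)$.

The Rényi entropy of order $q>1$ is $\mathcal S_q=(1-q)^{-1}\log\sum_i\lambda_i^q$. The quantity evaluated in [2] under the name of average Rényi entropy is

$$\frac1{1-q}\log\big[N\mathcal J(q)\big],\tag{21}$$

and (20) determines it. It is the *annealed* entropy, since the average stands inside the logarithm. By Jensen's inequality it is strictly smaller than $\langle\mathcal S_q\rangle$. As $q\to1$ it tends to $-N\mathcal J'(1)$, which is exactly the mean von Neumann entropy.

## 4. The extra term for odd $N$

Let $N\ge3$ be odd. Equations (6)–(11) still hold, but now $R(x,\infty)=R(x,0)$. By (8), $\int_0^\infty S(x,t)w(t)\,dt=0$.

The polynomials $1,f_0,\dots,f_{N-2}$ form a basis of the polynomials of degree at most $N-1$, and $\int_0^\infty f_jw=0$ by (5). So $S(x,\cdot)$ is a combination of the $f_j$ alone. Equations (5) and (8) then give

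$$R(x,y)=R(x,0)+y\,w(y)\,Q_x(y),$$

where $Q_x$ is a polynomial of degree at most $N-2$. Take $f=L_{N-1}$ in (7). The term containing $Q_x$ vanishes by (4), leaving $R(x,0)\int_0^\infty L_{N-1}w=L_{N-1}(x)$. In particular this integral is nonzero, and the right side of (12) acquires the extra term

$$\frac{w(x)L_{N-1}(x)}{N\int_0^\infty L_{N-1}w}.$$

Write $L_{N-1}(2u)=\sum_{k=0}^{N-1}e_ku^k$ and $p_k=a+k+1$, so that $D-p_k\ge(N-1)(M-1)/2>0$. Apply (13), and then (16) with $z=0$. It follows that for odd $N\ge3$ and $M\ge N$, the density $\varrho_{N,M}(x)$ is the right side of (17) plus

$$\frac{\Gamma(D)}{N\sum_ke_k\Gamma(p_k)}\;\sum_{k=0}^{N-1}e_k\,\frac{x^{p_k-1}(1-x)^{D-p_k-1}}{\Gamma(D-p_k)}.$$

This case was obtained in a different form in [3].

## 5. Conclusions

We have derived Vivo's density and moments from the joint law (1), for all $N\le M$ with $N$ even. The $(N-1)$-fold integral is evaluated using two properties of the kernel (6): it reproduces polynomials, and its weighted derivative is an antisymmetric polynomial. The parity of $N$ affects only a constant of integration, so the same argument also gives the density for odd $N\ge3$.
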